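\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\NP}{\textsf{NP}}

\title{Separable Convex 2-Stage Stochastic Mixed-Integer Programs\\ Are Hard Already with One Global Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brand, Kouteck\'y, Lassota and Ordyniak showed that 2-stage stochastic mixed-integer \emph{linear} programs with small coefficients are solvable in polynomial time for fixed block dimensions, even with fractional data. We show that this does not extend to separable convex objectives. With one continuous global variable, one binary variable per block and coefficients in $\{0,\pm1\}$, the problem is \NP-hard. This holds for blocks with two rows and three local variables, and also for totally unimodular matrices. The objective is described succinctly, by rescaled copies of one fixed piecewise linear function. If it is given by an oracle, then $n$ blocks force $\Omega(2^n)$ queries at precision $\Theta(6^{-n})$, and precision $\delta$ forces $\delta^{-1/2+o(1)}$ queries. Both exponents are optimal.

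For one continuous global variable and one integer variable per block, we determine exactly which blocks are hard: those having two circuits on which these two variables have opposite relative signs. All lower bounds come from an identity that writes a concave function of one variable with $2^n$ linear pieces as a sum of only $n$ minima of two convex functions.
\end{abstract}

\section{Introduction}

A separable convex mixed-integer program has the form
\begin{equation}
\min f(\ve v)=\sum_i f_i(v_i):\quad E\ve v=\ve b,\quad \ve l\le\ve v\le\ve u,\quad \ve v\in\Z^{n_\Z}\times\R^{n_\R}, \tag{MIP}\label{MIP}
\end{equation}
where $E$ is an integer matrix, $\ve b,\ve l,\ve u$ are rational vectors and every $f_i$ is convex. The program is \emph{2-stage stochastic} if
\[
E=\begin{pmatrix}B_1&A_1&&\\ \vdots&&\ddots&\\ B_n&&&A_n\end{pmatrix},\qquad B_i\in\Z^{t\times r},\quad A_i\in\Z^{t\times s}.
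\]
We call $(B_i~A_i)$ the $i$-th \emph{block}. The first $r$ variables are \emph{global} and the others are \emph{local}.

Such programs are well understood once one ingredient is taken away. Without integer variables they are convex problems. Without continuous variables they are fixed-parameter tractable in the block dimensions and $\|E\|_\infty$~\cite{KLO18,EHKKLO19}, and Ligthart~\cite{Lig26} has recently allowed large entries in the $B_i$ as well. Without nonlinearity they are fixed-parameter tractable when $\ve b,\ve l,\ve u$ are integral~\cite{BKO21}. For a linear objective and \emph{fractional} data, Brand, Kouteck\'y, Lassota and Ordyniak~\cite[Theorems~2 and~3]{BKLO} gave an algorithm with running time $g(r,s,\|E\|_\infty)\,n^r$ and proved \textsf{W[1]}-hardness in the block dimensions. Finally, Del Pia~\cite{DP26} handles quadratic objectives in polynomial time for fixed $r$ and $s$, provided that all integer variables are global.

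What if all ingredients are present? The message of~\cite{BKLO} is that, for mixed-integer programs, convex objectives can be much harder than linear ones, in contrast to the classical results of Hochbaum and Shanthikumar~\cite{HS90}. However, the lower bounds of~\cite{BKLO} start from a \emph{linear} program with fractional data and move the fractional parts into the objective. The same goes for the hardness of totally unimodular programs that is derived there from~\cite{CDEW09}. A bound of this kind cannot exceed the complexity of the linear problem, which is polynomial for fixed block dimensions. To our knowledge, it has remained open whether the polynomial algorithm has a separable convex counterpart, even for $r=1$.

\subsection{Our Contributions}

\subsubsection*{Complexity for Constant Block Dimensions.}
We show that there is no such counterpart. From now on, $r=1$ and the global variable $x$ is continuous. Two blocks serve as our main examples. In both, $z$ is the only integer variable:
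\[
M_1:\ \ y=x+z,\quad y'=x-z;\qquad\qquad
M_2:\ \ x=y+y',\quad w=z+y,\quad w'=z-y'.
\]
A matrix made of copies of $M_1$ has primal treedepth three. A matrix made of copies of $M_2$ is totally unimodular. Let
\[
q(\tau)=\tau^2+\{\tau\}(1-\{\tau\}),\qquad \{\tau\}=\tau-\lfloor\tau\rfloor,
\]
be the convex function that interpolates $\tau^2$ linearly between consecutive integers. A \emph{$q$-term} is a function $\omega\, q(\alpha\tau+\beta)+\gamma\tau+\gamma'$ with $\omega\geq0$, given by its five rational coefficients in binary.

\begin{theorem}\label{thm:np}
2-stage stochastic \eqref{MIP} with one continuous global variable is \NP-hard, even if $\ve b=\ve 0$, all bounds are integers between $-1$ and $2$, every $f_i$ is a $q$-term, and all blocks equal $M_1$. The same holds if all blocks equal $M_2$, in which case $E$ is totally unimodular.
\end{theorem}

On these matrices, the pure integer problem, the continuous problem and the linear mixed-integer problem with arbitrary fractional data are all polynomial. Hardness therefore needs convexity and mixed domains together.

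In the oracle model we obtain unconditional bounds. Call $f$ \emph{normalized} if the Lipschitz constants of the $f_i$ on $[l_i,u_i]$ sum to at most $1$. A feasible solution is \emph{$\delta$-approximate} if its value exceeds the optimum by at most $\delta$. As in~\cite{HS90,BKLO}, a point is \emph{$\epsilon$-accurate} if it has $\ell_\infty$-distance at most $\epsilon$ from an optimal solution. A \emph{local oracle} returns, for example, the value and a derivative of one $f_i$ at one point (see Sect.~\ref{sec:prelim}).

\begin{theorem}\label{thm:oracle}
Let all blocks equal $M_1$, or all equal $M_2$, with $\ve b=\ve 0$ and integral bounds between $-1$ and $2$. Let $f$ be normalized and given by a local oracle. The following worst-case bounds hold for randomized algorithms with success probability at least $2/3$.
\begin{enumerate}
\item[(a)] There is a constant $c>0$ such that, with $n$ blocks, finding a $c\,6^{-n}$-approximate solution takes at least $2^n/3-1/2$ queries. So does finding an $\epsilon$-accurate solution, for any $\epsilon<1/2$.
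\item[(b)] For every fixed $\zeta>0$, finding a $\delta$-approximate solution takes $\Omega(\delta^{-1/2+\zeta})$ queries, already with $O(\log(1/\delta))$ blocks.
\end{enumerate}
\end{theorem}

Both bounds on approximate solutions are tight up to polynomial factors in $n$ and $\log(1/\delta)$ and the arbitrarily small $\zeta$. They are matched by trying all $2^n$ binary vectors and by learning every $f_i$, respectively (Proposition~\ref{prop:upper}). Lower bounds of order $2^n$ are known for general convex mixed-integer problems~\cite{BJKM}. Here they hold for separable functions and binary variables that interact only through one real number.

\begin{remark}
Our hard objectives have exponentially many breakpoints, and the required precision is exponentially small. We make no hardness claim for piecewise linear functions whose breakpoints are listed in the input.
\end{remark}

\subsubsection*{Which Blocks Are Hard?}
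Consider a block with exactly one integer variable $z$. We call it \emph{coherent} if the products $c_xc_z$, taken over all its circuits $\ve c$, are all non-negative or all non-positive. Definition~\ref{def:coherent} extends this to any number of integer variables.

\begin{theorem}\label{thm:dichotomy}
Consider 2-stage stochastic \eqref{MIP} with one continuous global variable.
\begin{enumerate}
\item[(a)] Fix $s$, $t$ and $\|E\|_\infty$. If all blocks are coherent and $f$ is normalized and given by a first-order oracle, then one can find a $\delta$-approximate solution, or detect infeasibility, in time polynomial in the encoding length and $\log(1/\delta)$.
\item[(b)] Fix a block $M$ that has exactly one integer variable and is not coherent. Then Theorems~\ref{thm:np} and~\ref{thm:oracle} hold for programs in which all blocks equal $M$, with two changes. The bounds are rational constants depending on $M$, and a $q$-term may be continued linearly beyond some point.
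\end{enumerate}
\end{theorem}

Blocks with one row are coherent, and so are blocks with at most one continuous local variable. Hence $M_1$ is as small as a hard block can be (Corollary~\ref{cor:small}). For network flows, coherence is the classical condition for two arcs to be substitutes or complements~\cite{GP81,GV85}, and its failure is witnessed by the Wheatstone bridge~\cite{Duf65}. The block $M_2$ is exactly this network.

\subsubsection*{Results on Sums of Minima.}
For fixed $x$, each block of our programs chooses the smaller of two convex functions of $x$. A sum of $n$ such minima has up to $2^n$ convex pieces, but on a line one might expect far fewer of them to matter. In fact, these sums can express everything on a grid with $2^n$ cells.

\begin{theorem}\label{thm:repr}
Let $n\ge1$. Every continuous function on $[0,1]$ that is affine between consecutive multiples of $2^{-n}$ is a sum of $n$ functions, each the minimum of two convex functions. In general, $n-1$ such functions do not suffice.
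\end{theorem}

Van Dessel and Glineur~\cite[Proposition~1.1]{VDG25} give sums of $n$ minima in which all $2^n$ pieces appear, but they use dimension at least $n$. Liu and Jiang~\cite{LJ19} prove \NP-hardness in variable dimension for minima of a convex function and a constant, and give polynomial algorithms for low-dimensional cases. Our identity is reminiscent of Yarotsky's sawtooth expansion of the parabola~\cite{Yar17}, which also telescopes over interpolations of $x^2$ and has been used in mixed-integer formulations~\cite{BHH22}. There, each level takes the output of the previous one as its input. The point of our identity is that no level sees any other.

\subsection{Organization}
Sect.~\ref{sec:prelim} collects notation and standard facts. We prove the identity in Sect.~\ref{sec:identity} and turn sums of minima into 2-stage stochastic programs in Sect.~\ref{sec:embed}. Sects.~\ref{sec:np} and~\ref{sec:oracle} contain the \NP-hardness and the query bounds. The algorithm for coherent blocks is in Sect.~\ref{sec:alg}.

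\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. A vector $\ve g$ is \emph{conformal} to $\ve v$, written $\ve g\sqsubseteq\ve v$, if $g_iv_i\ge0$ and $|g_i|\le|v_i|$ for all $i$. A \emph{circuit} of a matrix is a non-zero kernel vector of inclusion-minimal support, scaled to have coprime integer entries. We use three standard facts.

\begin{proposition}[{\cite{Roc69}}]\label{prop:circuits}
Every kernel vector $\ve v$ of an integer matrix with $m$ columns is a sum of at most $m$ positive multiples of circuits, each multiple being conformal to $\ve v$.
\end{proposition}

\begin{proposition}[{see~\cite[Proposition~60]{EHKKLO19}}]\label{prop:exchange}
If $f$ is separable convex and $\ve g,\ve h$ lie in a common orthant, then $f(\ve v+\ve g)+f(\ve v+\ve h)\le f(\ve v)+f(\ve v+\ve g+\ve h)$.
\end{proposition}

The \emph{first-order oracle} answers a query $(i,\tau)$ with $f_i(\tau)$ and the right derivative of $f_i$ at $\tau$ (the left one if $\tau=u_i$). In running time bounds, its answers to rational queries are assumed to be rationals of polynomial length. More generally, an oracle is \emph{local} if it gives the same answer to $(i,\tau)$ for any two objectives whose $i$-th terms agree near $\tau$.

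\begin{proposition}[ellipsoid method, see~\cite{GLS88}]\label{prop:convex}
Given a first-order oracle for a normalized $f$, one can find a rational $\delta$-approximate minimizer of $f$ over a non-empty rational polytope inside $[\ve l,\ve u]$ in time polynomial in the encoding length and $\log(1/\delta)$.
\end{proposition}

We write a block as $M=(B~A_\Z~A_\R)$. The three parts belong to $x$, to the integer local variables $\ve z$ and to the continuous local variables $\ve y$.

\begin{definition}[Coherence]\label{def:coherent}
For an integer vector $\ve d$, let $M_{\ve d}=(B~~A_\Z\ve d~~A_\R)$, and call its first two coordinates $x$ and $z$. The block $M$ is \emph{coherent} if for every $\ve d$ there is a sign $\sigma\in\{\pm1\}$ such that $\sigma c_xc_z\ge0$ for all circuits $\ve c$ of $M_{\ve d}$.
\end{definition}

If $A_\Z$ is a single column, only $\ve d=1$ matters, and we recover the definition from the introduction. Neither $M_1$ nor $M_2$ is coherent. The first has the circuits $(x,z,y,y')=(1,1,2,0)$ and $(1,-1,0,2)$. The second has the circuits $(x,z,y,y',w,w')=(1,1,0,1,1,0)$ and $(1,-1,1,0,0,-1)$.

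For $p>0$, let $e_p$ be the $p$-periodic function with $e_p(\tau)=\tau(p-\tau)$ on $[0,p]$. It is even. We put
\[
q_p(\tau)=p^2q(\tau/p)=\tau^2+e_p(\tau).
\]
For any $a$, the function $\tau^2+e_p(\tau-a)=q_p(\tau-a)+2a\tau-a^2$ interpolates $\tau^2$ linearly between the points of $a+p\Z$. It is a $q$-term when $a$ and $p$ are rational. Its slope increases by $2p$ at each breakpoint, and on $[0,1]$ its slopes lie between $-p$ and $2+p$.

\section{The Basic Case: Sums of Minima in One Variable}\label{sec:identity}

This section concerns the problem
\begin{equation}
\min_{\xi\in[0,1]}\ h(\xi)+\sum_{i=1}^n\min\{g_i^0(\xi),g_i^1(\xi)\},\tag{SM}\label{SM}
\end{equation}
where all of $h,g_i^0,g_i^1$ are convex. The idea is to take two polygons inscribed in the same parabola, with interleaved vertices. Their minimum has a concave kink at each crossing, and convex kinks on a coarser grid. We cancel these convex kinks by the concave kinks of a coarser and heavier pair of polygons, and repeat until no convex kink is left inside $[0,1]$.

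Fix an integer $k\ge2$. For $P>0$ and $c\in[k-1]$, define
\[
\theta_{P,c}=P^2\Big(\frac{2c}{k}-1\Big),\qquad
\phi_{P,c}(\xi)=\min\big\{\xi^2+e_{2P}(\xi),\ \ \xi^2+e_{2P}(\xi-P)+\theta_{P,c}\big\}.
\]
Both functions in the minimum are convex.

\begin{lemma}\label{lem:level}
On all of $\R$, we have $\sum_{c=1}^{k-1}\phi_{P,c}=(2k-1)\,q_P-k\,q_{P/k}$.
\end{lemma}
\begin{proof}
Both sides are homogeneous of degree two in $(\xi,P)$, so we may assume $P=k$. After subtracting $(k-1)\xi^2$, both sides are even and $2k$-periodic. It is therefore enough to consider $\xi\in[0,k]$.

On this interval, $\xi^2+e_{2k}(\xi)=2k\xi$ and $\xi^2+e_{2k}(\xi-k)=k^2$. Since $\theta_{k,c}=2kc-k^2$, we get $\phi_{k,c}(\xi)=2k\min\{\xi,c\}$. Thus both sides are affine between consecutive integers. At an integer $\xi\in[0,k]$, the left side is
\[
2k\sum_{c=1}^{k-1}\min\{\xi,c\}=2k\sum_{j=1}^{\xi}(k-j)=(2k-1)k\xi-k\xi^2 .
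\]
This equals the right side, because $q_k(\xi)=k\xi$ and $q_1(\xi)=\xi^2$ at such a point.
\end{proof}

For an integer $L\geq1$, put
\[
N=k^L,\qquad \lambda=2-\frac1k,\qquad P_j=k^{1-j},\qquad w_j=\frac{\lambda^{L-j}}{k}.
\]

\begin{lemma}[Telescoping Lemma]\label{lem:telescope}
For $\xi\in[0,1]$,
\begin{equation}\label{eq:identity}
\sum_{j=1}^{L}\sum_{c=1}^{k-1}w_j\,\phi_{P_j,c}(\xi)=\lambda^L\xi-q_{1/N}(\xi).
\end{equation}
The weights of the $(k-1)L$ minima sum to $\lambda^L-1$. The two functions in each $\phi_{P_j,c}$ are $4$-Lipschitz on $[0,1]$, and their values at $0$ differ by at most $2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:level}, the inner sum equals $\lambda^{L-j+1}q_{P_j}-\lambda^{L-j}q_{P_{j+1}}$. Summing over $j$ leaves $\lambda^Lq_1-q_{1/N}$, and $q_1(\xi)=\xi$ on $[0,1]$. The weights sum to $\frac{k-1}{k}\cdot\frac{\lambda^L-1}{\lambda-1}=\lambda^L-1$. The Lipschitz bound follows from $2P_j\le2$. The two values at $0$ are $0$ and $2cP_j^2/k$.
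\end{proof}

For example, let $k=L=2$. On the four quarters of $[0,1]$, the two weighted minima have slopes $(\frac32,\frac32,0,0)$ and $(\frac12,0,1,\frac12)$. Their sum has slopes $(2,\frac32,1,\frac12)$ and is concave.

We call the intervals $[m/N,(m+1)/N]$ for $m=0,\dots,N-1$ the \emph{cells}.

\begin{lemma}\label{lem:touch}
Let $\psi$ be concave on $[0,1]$ with a breakpoint at every multiple of $1/N$ in $(0,1)$. A convex function $g\ge\psi$ agrees with $\psi$ at the midpoint of at most one cell.
\end{lemma}
\begin{proof}
The function $g-\psi$ is convex and non-negative. If it vanishes at two midpoints, it vanishes between them. Then $\psi$ is both convex and concave on an interval with a breakpoint in its interior, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repr}]
Take $k=2$ and $L=n$, and let $\psi$ be the given function. For large $\omega>0$, the function $\psi+\omega q_{1/N}-\omega\lambda^L\xi$ is convex. Adding $\omega$ times~\eqref{eq:identity} to it gives $\psi$. The convex summand can be moved inside the first minimum.

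A sum of $n-1$ minima is the minimum of $2^{n-1}$ convex functions. By Lemma~\ref{lem:touch}, representing $-q_{1/N}$ requires $2^n$ of them.
\end{proof}

\section{From Sums of Minima to 2-Stage Stochastic Programs}\label{sec:embed}

In this section, $M$ is a block with exactly one integer variable $z$, and $M$ is not coherent. We first show that $M$ contains a variant of $M_1$ or a copy of $M_2$. For a set $D$ of continuous local variables, let $K_D$ be the space of kernel vectors of $M$ that vanish on $D$.

\begin{lemma}[Normal Forms]\label{lem:forms}
There are a set $D$ and a rational $\rho>0$ for which one of the following holds.
\begin{enumerate}
\item[(I)] $K_D$ has linear coordinates $(\xi,z)$ with $x=\rho\xi$. Two continuous local variables are non-zero rational multiples of $\xi+\gamma_0z$ and $\xi-\gamma_1z$, for some rationals $\gamma_0,\gamma_1\ge1$.
\item[(II)] $K_D$ has linear coordinates $(\eta_0,\eta_1,z)$ with $x=\rho(\eta_0+\eta_1)$. Four continuous local variables are non-zero rational multiples of $\eta_0$, $\eta_1$, $z+\eta_0$ and $z-\eta_1$.
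\end{enumerate}
\end{lemma}
\begin{proof}
Let $W_D=\{\ve v\in K_D: z=1\}$. Call $\ve v$ a \emph{vertex} if $W_D=\{\ve v\}$ for some $D$, and call it \emph{positive} or \emph{negative} according to the sign of its $x$-coordinate. Vertices are rational. A circuit $\ve c$ with $c_xc_z\neq0$, divided by $c_z$, is a vertex: take for $D$ the complement of its support. Since $M$ is not coherent, there are vertices of both signs.

Choose $D$ such that $W_D$ contains a positive vertex $\ve v^+$ and a negative vertex $\ve v^-$, and such that $m=\dim W_D$ is as small as possible. Let $x^+>0>x^-$ be their $x$-coordinates. Then $m\ge1$, and minimality gives:
\begin{itemize}
\item[$(\ast)$] A continuous local variable that vanishes at a positive and at a negative vertex in $W_D$ vanishes on all of $W_D$.
\end{itemize}
As $\ve v^+$ is a vertex, there are continuous local variables $a_1,\dots,a_m$ that vanish at $\ve v^+$ and form an affine coordinate system on $W_D$. Choose $b_1,\dots,b_m$ in the same way for $\ve v^-$.

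Suppose that $m=1$. The line $W_D$ is parameterized by $x$, and on it $b_1$ and $a_1$ are non-zero multiples of $x-x^-$ and $x-x^+$. On $K_D$, which is the span of $W_D$, they are multiples of $x-x^-z$ and $x-x^+z$. This is form (I) with $\rho=\min\{x^+,-x^-\}$.

Suppose now that $m\ge2$. Let $\ell_j$ be the line in $W_D$ on which all $a_{j'}$ with $j'\neq j$ vanish. It passes through $\ve v^+$. Let $I_i$ be the set of those $j$ for which $b_i$ is not constant on $\ell_j$. The sets $I_i$ cover $[m]$, because the $b_i$ form a coordinate system.

For $j\in I_i$, the variable $b_i$ vanishes at exactly one point of $\ell_j$, and this point is a vertex. It shares the vanishing variable $b_i$ with $\ve v^-$. As $m\geq 2$, it also shares a vanishing variable $a_{j'}$ with $\ve v^+$. By $(\ast)$, it is neither positive nor negative, so it has $x=0$. Since $x^+\ne0$, the line $\ell_j$ has only one point with $x=0$. We call it $\ve v^j$.

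Write the points of $W_D$ as $\ve v^++\sum_j\tau_j(\ve v^j-\ve v^+)$. Then $a_j$ is a non-zero multiple of $\tau_j$, and
\[
x=x^+\Big(1-\sum_{j\in[m]}\tau_j\Big),\qquad b_i=\beta_i\Big(1-\sum_{j\in I_i}\tau_j\Big),
\]
where $\beta_i$, the value of $b_i$ at $\ve v^+$, is non-zero by $(\ast)$. No $I_i$ equals $[m]$, since $b_i=0$ and $x\ne0$ at $\ve v^-$. As the sets $I_i$ cover $[m]$, they do not form a chain. So there are $j\in I_i\setminus I_{i'}$ and $j'\in I_{i'}\setminus I_i$ for some $i,i'$.

Add all of $a_1,\dots,a_m$ except $a_j$ and $a_{j'}$ to $D$. On the new space $K_D$ we have $x=x^+(z-\tau_j-\tau_{j'})$. The variables $a_j,a_{j'},b_i,b_{i'}$ are non-zero multiples of $\tau_j$, $\tau_{j'}$, $z-\tau_j$ and $z-\tau_{j'}$. With $\eta_0=-\tau_{j'}$, $\eta_1=z-\tau_j$ and $\rho=x^+$, this is form (II).
\end{proof}

The blocks $M_1$ and $M_2$ have forms (I) and (II), respectively, with $D=\emptyset$ and all constants equal to $1$.

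\begin{lemma}[Embedding Lemma]\label{lem:embed}
Consider an instance of \eqref{SM} in which $h$ is $\mu_0$-Lipschitz, $g_i^0$ and $g_i^1$ are $\mu_i$-Lipschitz, and $|g_i^0(0)-g_i^1(0)|\le\mu_i$. There is a \eqref{MIP} with $n$ copies of $M$, with $\ve b=\ve 0$ and with bounds depending only on $M$, that has the following properties.
\begin{enumerate}
\item[(i)] Its feasible solutions correspond bijectively to the pairs $(\xi,\ve z)\in[0,1]\times\{0,1\}^n$, where $x=\rho\xi$. The objective value of such a pair is $h(\xi)+\sum_ig_i^{z_i}(\xi)$.
\item[(ii)] The objective term of $x$ is $h(x/\rho)$, and no other term depends on $h$. Each other term is affine or is obtained from one $g_i^a$ by an affine substitution and the addition of an affine function. In form (I), $g_i^a$ is first continued linearly.
\item[(iii)] The Lipschitz constants of all terms sum to at most $C\sum_{i=0}^n\mu_i$, where $C$ depends only on $M$.
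\end{enumerate}
For $M_1$ and $M_2$, the bounds are integers between $-1$ and $2$.
\end{lemma}
\begin{proof}
We describe one block and omit its index. Impose $0\le x\le\rho$ and $0\le z\le1$, and fix the variables in $D$ to zero. The remaining variables not named in Lemma~\ref{lem:forms} get cost zero and bounds that are wide enough to be inactive.

In form (I), the two named variables are affine reparameterizations of
\[
\eta_0=\xi+\gamma_0z\in[0,1+\gamma_0]\qquad\text{and}\qquad\eta_1=\xi+\gamma_1(1-z)\in[0,1+\gamma_1].
\]
We use these ranges as their bounds. Continue $g^0$ and $g^1$ to the right of $1$ with slope $\mu$, which keeps them convex. Because $\gamma_0,\gamma_1\geq1$,
\[
\big(g^0(\eta_0)-\mu\eta_0\big)+g^1(\eta_1)=
\begin{cases}
g^0(\xi)+\kappa_0&\text{if }z=0,\quad\text{where }\kappa_0=g^1(1)+\mu(\gamma_1-1),\\
g^1(\xi)+\kappa_1&\text{if }z=1,\quad\text{where }\kappa_1=g^0(1)-\mu.
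\end{cases}
\]
We give $z$ the cost $-(1-z)\kappa_0-z\kappa_1$. Its slope has absolute value at most $(3+\gamma_1)\mu$.

In form (II), we bound the four named variables so that $\eta_0$, $\eta_1$, $z+\eta_0$ and $z-\eta_1$ lie in $[0,1]$. With $\xi=\eta_0+\eta_1$, this forces $(\eta_0,\eta_1)=(\xi,0)$ if $z=0$ and $(\eta_0,\eta_1)=(0,\xi)$ if $z=1$. Both points are feasible for every $\xi\in[0,1]$. We use the cost
\[
g^0(\eta_0)+g^1(\eta_1)-(1-z)\,g^1(0)-z\,g^0(0).
\]
In both forms, $(\xi,z)$ determines all variables of the block, and the block costs $g^z(\xi)$. Properties (i)--(iii) follow.
\end{proof}

\section{NP-Hardness for Constant Block Dimensions}\label{sec:np}

We let the residues of $N\xi$ modulo small primes encode a cut. This encoding is standard. Cslovjecsek et al.~\cite{CKLPP} use it for 2-stage stochastic integer programs with one global variable and \emph{large} entries in the $A_i$. In our setting, the objective has to do this work. We write $\Delta\chi(m)=\chi(m+1)-2\chi(m)+\chi(m-1)$.

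\begin{lemma}\label{lem:periodic}
Let $p\geq 2$ be an integer, and let $\chi:\Z\to\{0,1\}$ be $p$-periodic. Put $\omega_a=(2-\Delta\chi(a))/(2p)$. Then $\omega_a\ge0$ and $\sum_{a=0}^{p-1}\omega_a=1$, and
$\chi(m)+\sum_{a=0}^{p-1}\omega_a\,e_p(m-a)$ is the same for all $m\in\Z$.
\end{lemma}
\begin{proof}
The first two claims hold because $\Delta\chi\le2$ and $\Delta\chi$ sums to zero over a period. Since $e_p(\tau)=q_p(\tau)-\tau^2$, the value $\Delta e_p(m)$ is $2p-2$ if $p$ divides $m$, and $-2$ otherwise. The expression in the statement thus has second difference $\Delta\chi(m)+2p\,\omega_m-2=0$. It is also periodic, so it is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
We reduce from the following \NP-hard problem~\cite{GJ79}.
\begin{center}
\begin{tabular}{ll}
\multicolumn{2}{l}{\textsc{Max-Cut}}\\
\textbf{Input:}& A graph with vertex set $[\nu]$ and edge set $F$, and an integer $K$.\\
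\textbf{Goal:}& Decide whether some $S\subseteq[\nu]$ cuts at least $K$ edges.
\end{tabular}
\end{center}

\noindent\textit{Transformation:}
Let $p_1,\dots,p_\nu$ be the first $\nu$ primes. Take $k=3$ and the least $L$ with $N=3^L\ge\prod_vp_v$. For an edge $\varepsilon=\{u,v\}$, let $p_\varepsilon=p_up_v$. Let $\chi_\varepsilon(m)$ be $1$ if exactly one of $p_u,p_v$ divides $m$, and $0$ otherwise. Take the weights $\omega_{\varepsilon,a}$ that Lemma~\ref{lem:periodic} assigns to $\chi_\varepsilon$, and define the $q$-terms
\[
g_{\varepsilon,a}(\xi)=\omega_{\varepsilon,a}\big((N\xi)^2+e_{p_\varepsilon}(N\xi-a)\big),\qquad \varepsilon\in F,\quad 0\le a<p_\varepsilon .
\]
Consider the function
\[
\Phi(\xi)=\sum_{\varepsilon,a}g_{\varepsilon,a}(\xi)+|F|N^2\Big(\sum_{j=1}^L\sum_{c=1}^{2}w_j\phi_{P_j,c}(\xi)-\lambda^L\xi\Big).
\]
Minimizing $\Phi$ is an instance of \eqref{SM}. Here $h$ is linear, each $g_{\varepsilon,a}$ is the minimum of two copies of itself, and all functions involved are $q$-terms. We have $p_\nu=O(\nu\log\nu)$ and $L=O(\nu\log\nu)$, so the instance can be built in polynomial time.

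For $M_2$, Lemma~\ref{lem:embed} turns this into a \eqref{MIP} all of whose terms are $q$-terms. For $M_1$ it would introduce linear continuations, which we avoid as follows. Use the bounds $x,z\in[0,1]$, $y\in[0,2]$ and $y'\in[-1,1]$, and put $h$ on $x$. For $g_{\varepsilon,a}$, take a block in which $z$ is fixed to $0$, and put $g_{\varepsilon,a}$ on $y$. For $\phi_{P,c}$ with $P=P_j$, take a block whose cost is $|F|N^2w_j$ times
\[
\tfrac12q_{2P}(y)+\tfrac12q_{2P}(y')+(\theta_{P,c}-1)z .
\]
For $z=0$ this is $x^2+e_{2P}(x)$. Since $1/P$ is an odd integer, we have $e_{2P}(x\pm1)=e_{2P}(x-P)$. So for $z=1$ it is $x^2+e_{2P}(x-P)+\theta_{P,c}$, as required.

\medskip\noindent\textit{Correctness:}
By Lemma~\ref{lem:telescope},
\[
\Phi(\xi)=\sum_{\varepsilon,a}g_{\varepsilon,a}(\xi)-|F|\,q(N\xi).
\]
This function is affine on every cell, so it attains its minimum at some $\xi=m/N$. The weights $\omega_{\varepsilon,a}$ sum to $|F|$, so the squares cancel at these points. By Lemma~\ref{lem:periodic} and $\chi_\varepsilon(0)=0$,
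\[
\Phi(m/N)=\sum_{\varepsilon,a}\omega_{\varepsilon,a}\,e_{p_\varepsilon}(m-a)=\Phi(0)-\sum_{\varepsilon\in F}\chi_\varepsilon(m).
\]
The last sum counts the edges cut by $S_m=\{v: p_v\text{ divides }m\}$. By the Chinese remainder theorem, every subset of $[\nu]$ equals $S_m$ for some $m\in\{0,\dots,N\}$. Hence the optimum is at most $\Phi(0)-K$ for a yes-instance, and at least $\Phi(0)-K+1$ for a no-instance.

\medskip\noindent\textit{Total unimodularity:}
Write the rows of $M_2$ as $x-y-y'$, $z+y-w$ and $-z+y'+w'$. Each local column has at most one $1$ and at most one $-1$, and $x$ occurs only in the first row. By the criterion of Ghouila-Houri~\cite[Theorem~19.3]{Sch86}, it suffices to sign any given set of rows of $E$ so that every column sums to $0$ or $\pm1$. Give the chosen rows of each block a common sign, and alternate this sign among the blocks whose first row is chosen.
\end{proof}

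\begin{remark}\label{rem:np}
Applying Lemma~\ref{lem:embed} to $\Phi$ gives \NP-hardness for every block $M$ of Sect.~\ref{sec:embed}. The optima of yes- and no-instances differ by at least $1$, and the Lipschitz constants have polynomial encoding length. So it is also \NP-hard to find $\delta$-approximate solutions for normalized objectives, with $\delta$ given in binary.
\end{remark}

\section{Tight Bounds on the Number of Queries}\label{sec:oracle}

The identity~\eqref{eq:identity} lets us flatten the objective completely. We can then hide a small dip in any cell, as in the usual lower bounds for non-convex minimization~\cite{NY83}.

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We give the proof for an arbitrary block $M$ as in Sect.~\ref{sec:embed}. Fix $k$ and $L$. For $m\in\{0,\dots,N-1\}$, put
\[
T_m(\xi)=\frac1N\max\Big\{0,\ \frac1{2N}-\Big|\xi-\frac{2m+1}{2N}\Big|\Big\},\qquad
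h_\emptyset(\xi)=q_{1/N}(\xi)-\lambda^L\xi,\qquad h_m=h_\emptyset-T_m .
\]
The slope of $h_\emptyset$ increases by $2/N$ at every multiple of $1/N$. The slope of $-T_m$ decreases only at the two ends of cell $m$, and only by $1/N$. So $h_m$ is convex.

Let instance $m$ of \eqref{SM} consist of $h_m$ and the $n=(k-1)L$ weighted minima of~\eqref{eq:identity}. Its objective is exactly $-T_m$. The minimum is $-1/(2N^2)$, and it is attained only at the midpoint of cell $m$. Define instance $\emptyset$ in the same way from $h_\emptyset$.

By Lemma~\ref{lem:telescope}, we may apply Lemma~\ref{lem:embed} with $\mu_0=\lambda^L+3$ and with $\mu_i=4w_j$ for the minima of level $j$. These numbers sum to less than $5\lambda^L$. Dividing the objective by $5C\lambda^L$ therefore normalizes it. Set
\[
\delta_L=\frac{1}{20\,C\lambda^LN^2}.
\]

We claim that any output is correct for at most one $m$. A $\delta_L$-approximate solution of instance $m$ has $T_m(\xi)\ge1/(4N^2)$, so $\xi$ lies in the interior of cell $m$. An $\epsilon$-accurate solution with $\epsilon<1/2$ determines, by rounding, the binary part $\ve z$ of an optimum. For this $\ve z$, the convex function $\sum_ig_i^{z_i}$ lies above the right side of~\eqref{eq:identity} and touches it at the midpoint of cell $m$. By Lemma~\ref{lem:touch}, this happens for at most one $m$.

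Now take an algorithm that makes at most $Q$ queries. Fix its random choices and run it on instance $\emptyset$. Instance $m$ differs from instance $\emptyset$ only in the term of $x$, and only on cell $m$. Each query meets at most two cells. So on all but at most $2Q$ instances $m$, the algorithm receives the same answers and gives the same output. It is thus correct for at most $2Q+1$ values of $m$. Averaging over the random choices and over $m$ gives $(2Q+1)/N\ge2/3$, that is,
\[
Q\ge N/3-1/2 .
\]

For (a), take $k=2$ and $L=n$. Then $N=2^n$ and $\lambda^LN^2=6^n$.

For (b), fix $k$ with $1/(2+1/\log k)\ge1/2-\zeta$. Given a small $\delta$, let $L$ be the largest integer with $\delta_L\ge\delta$. Then $n=(k-1)L=O(\log(1/\delta))$. From $\delta_{L+1}<\delta$ and $\lambda^L\le 2^L=N^{1/\log k}$, we obtain $N^{2+1/\log k}\ge1/(40\,Ck^2\delta)$. Hence $N=\Omega(\delta^{-1/2+\zeta})$.
\end{proof}

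A comparison of the objective at two points can be answered from two values of the term of $x$. Up to a factor of two, the bounds therefore also hold for the comparison oracles used in~\cite{EHKKLO19,Lig26}.

The matching upper bounds are standard. The second one is the sandwich method~\cite{Rot92}.

\begin{proposition}\label{prop:upper}
Consider a feasible 2-stage stochastic \eqref{MIP} with $n$ copies of a fixed block, with $\|\ve u-\ve l\|_\infty=O(1)$ and with a normalized objective, and let $\delta\le1$. Then $O(n^{3/2}\delta^{-1/2})$ first-order queries suffice to find a $\delta$-approximate solution. If the integer variables are $n$ binary variables, then $2^n$ times a polynomial in the encoding length and $\log(1/\delta)$ queries suffice as well.
\end{proposition}
\begin{proof}
For the second bound, apply Proposition~\ref{prop:convex} to each binary vector.

For the first, let $n'=O(n)$ be the number of variables and put $\eta=\delta/n'$. Bisect $[l_i,u_i]$ recursively. Split an interval whenever its length times the difference of the derivatives at its ends exceeds $\eta$. The differences at any one depth sum to at most $2$, so at depth $j$ we split at most $\min\{2^j,O(2^{-j}/\eta)\}$ intervals. This makes $O(\eta^{-1/2})$ queries per variable. On every final interval, the chord exceeds $f_i$ by at most $\eta$. An optimum for the interpolated objective is therefore $\delta$-approximate, and finding it takes no further queries.
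\end{proof}

\section{A Polynomial Algorithm for Coherent Blocks}\label{sec:alg}

In the hard instances, the two options of a block change places exponentially often. We show that in a coherent block any two options change places at most once. Throughout, $s$, $t$ and $\|E\|_\infty$ are fixed, so there are only finitely many possible blocks.

\subsection{Proximity}
We first confine all variables to a box of constant size. The argument follows the one-fat decompositions of~\cite{BKLO}, and it is short when $r=1$.

\begin{lemma}\label{lem:prox}
There is a constant $R$ with the following property. If the \eqref{MIP} is feasible and $\hat{\ve v}$ is a $\delta$-approximate solution of its continuous relaxation, then the \eqref{MIP} has a $\delta$-approximate solution within $\ell_\infty$-distance $R$ of $\hat{\ve v}$.
\end{lemma}
\begin{proof}
Let $\ve v^*$ be an optimum of the \eqref{MIP}, and put $\ve v=\hat{\ve v}-\ve v^*$. Let $H$ be a positive common multiple of all non-zero $x$-entries of circuits of the possible blocks. Scale each such circuit so that its $x$-entry is $\pm H$. It remains integral.

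In each block, use Proposition~\ref{prop:circuits} to write the restriction of $\ve v$ as a conformal combination of at most $s+1$ circuits. The coefficients of the circuits that involve $x$ sum to $|v_x|/H$. After rounding them down, their sum is still at least
\[
T=\max\{0,\lceil|v_x|/H\rceil-(s+1)\}.
\]
Decrease them further to non-negative integers with sum exactly $T$, and round the other coefficients down. The resulting integer combinations have the same $x$-entry in all blocks. So they form an integer vector $\ve g\in\ker E$ with $\ve g\sqsubseteq\ve v$. In each block, the coefficients have decreased by at most $2(s+1)$ in total. Hence $\|\ve v-\ve g\|_\infty$ is at most a constant $R$.

The point $\ve v^*+\ve g$ is feasible for the \eqref{MIP}, and $\hat{\ve v}-\ve g$ is feasible for the relaxation. Proposition~\ref{prop:exchange} gives
\[
f(\ve v^*+\ve g)\le f(\ve v^*)+f(\hat{\ve v})-f(\hat{\ve v}-\ve g)\le f(\ve v^*)+\delta.\qedhere
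\]
\end{proof}

\subsection{Single Crossing}
Fix a block and an assignment $\ve z$ to its integer variables within their bounds. Let $V_{\ve z}(x)$ be the least cost of its local variables, given $x$ and $\ve z$. This function is defined on a closed, possibly empty interval $J_{\ve z}$, which can be computed by linear programming. The proof of part (ii) below is the exchange argument of Granot and Veinott~\cite{GV85}.

\begin{lemma}\label{lem:crossing}
Let $f$ be normalized.
\begin{enumerate}
\item[(i)] $V_{\ve z}$ is $\kappa$-Lipschitz on $J_{\ve z}$, for a constant $\kappa\ge1$.
\item[(ii)] Let $\ve d=\ve z'-\ve z$, and suppose that $\sigma c_xc_z\geq0$ for all circuits $\ve c$ of $M_{\ve d}$, where $\sigma\in\{\pm1\}$. Then $\sigma(V_{\ve z}-V_{\ve z'})$ is non-decreasing on $J_{\ve z}\cap J_{\ve z'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\ve y$ be optimal for $x$, and let $\ve y'$ be feasible for $x'$. Decompose $(x'-x,\ve y'-\ve y)$ conformally into circuits of $(B~A_\R)$, and drop those that do not involve $x$. What remains is a kernel vector $(x'-x,\ve g)$ with $\ve g\sqsubseteq\ve y'-\ve y$ and $\|\ve g\|_\infty\le\kappa|x'-x|$. Here $\kappa$ bounds the entries of all circuits of the possible blocks. As $\ve y+\ve g$ is feasible for $x'$, we get $V_{\ve z}(x')\le V_{\ve z}(x)+\kappa|x'-x|$.

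(ii) Exchanging $\ve z$ and $\ve z'$ reverses $\sigma$, so we may assume $\sigma=1$. Take $x_1<x_2$ in both intervals. Let $\ve y$ be optimal for $(x_2,\ve z)$, and let $\ve y'$ be optimal for $(x_1,\ve z')$. Then $(x_1-x_2,1,\ve y'-\ve y)$ lies in the kernel of $M_{\ve d}$. Every circuit in a conformal decomposition of it has $c_x\le0\le c_z$. Together with $c_xc_z\ge0$, this forces $c_x=0$ or $c_z=0$. Grouping the circuits accordingly gives a conformal sum of two kernel vectors,
\[
(x_1-x_2,\,1,\,\ve y'-\ve y)=(x_1-x_2,\,0,\,\ve g)+(0,\,1,\,\ve h).
\]
Thus $\ve y+\ve g$ is feasible for $(x_1,\ve z)$, and $\ve y+\ve h$ is feasible for $(x_2,\ve z')$. By Proposition~\ref{prop:exchange},
\[
V_{\ve z}(x_1)+V_{\ve z'}(x_2)\le V_{\ve z}(x_2)+V_{\ve z'}(x_1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Part (b) was shown in Remark~\ref{rem:np} and in the proof of Theorem~\ref{thm:oracle}. We turn to part (a).

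If the continuous relaxation is infeasible, we stop. Otherwise we compute a $\delta/3$-approximate solution of it and restrict all variables to the box of radius $R$ around this point. By Lemma~\ref{lem:prox}, this preserves feasibility and raises the optimum by at most $\delta/3$. Each block now has at most $K=(2R+1)^s$ integer assignments. Put $\eta=\delta/(6nK)$.

Consider two assignments $\ve z,\ve z'$ of one block with $J=J_{\ve z}\cap J_{\ve z'}\ne\emptyset$. By coherence and Lemma~\ref{lem:crossing}, we can order them so that $G=V_{\ve z}-V_{\ve z'}$ is non-decreasing on $J$. It is also $2\kappa$-Lipschitz, and Proposition~\ref{prop:convex} evaluates it up to an error of $\eta$.

We run a binary search on $J$. If the estimate of $G$ at the midpoint is non-positive, then $G\le\eta$ to the left of the midpoint, and we keep the right half. Otherwise $G\ge-\eta$ to the right of it, and we keep the left half. We stop when the interval has length at most $\eta/(2\kappa)$. On this last interval $G$ varies by at most $\eta$, so one more estimate shows that $G\le2\eta$ or that $G\ge-2\eta$ on all of it. Thus $J$ splits into at most three intervals. On each of them, we know an assignment among $\ve z,\ve z'$ that is at most $2\eta$ more expensive than the other throughout.

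Do this for all blocks and all pairs. The endpoints of the resulting intervals and of all $J_{\ve z}$ cut the range of $x$ into $O(nK^2)$ pieces, each a point or an open interval. On a piece, every block has a fixed set of feasible assignments. We discard the piece if one of these sets is empty. If all pieces are discarded, the program is infeasible.

For each remaining piece and each block, scan the feasible assignments and always keep the winner of the comparison above. The final winner is within $2K\eta$ of the best assignment at every $x$ in the piece. This gives one assignment to all integer variables per piece. The one for a piece containing an optimal $x$ extends to a solution within $2nK\eta=\delta/3$ of the optimum in the box. Finally, for each of these assignments, we optimize the continuous variables up to $\delta/3$, and we return the best solution found. The three errors add up to $\delta$.
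\end{proof}

\begin{corollary}\label{cor:small}
A block with only one row, or with at most one continuous local variable, is coherent. So Theorem~\ref{thm:dichotomy}(a) applies to such blocks, whatever the fixed number of integer variables.
\end{corollary}
\begin{proof}
Consider the circuits of $M_{\ve d}$ that involve both $x$ and $z$. If there is one row, their support is exactly $\{x,z\}$. If there is at most one continuous local variable $y$, their support is $\{x,z\}$ or $\{x,z,y\}$, and by minimality only one of the two occurs. In both cases the circuit, if it exists, is unique up to sign.
\end{proof}

\section{Takeaways and Open Problems}

The polynomial algorithm of~\cite{BKLO} for fixed block dimensions stops at the objective function. The obstacle is different from the one behind the earlier lower bounds. With a linear objective, a block of fixed size has few candidate solutions, and they are linear in $x$. With a convex objective, two candidates can alternate on every scale. One global variable then carries $n$ bits, which the blocks read independently of each other. For blocks with one integer variable, the signs of the circuits decide whether this can happen.

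With several integer variables per block, coherence is still sufficient for tractability, but it is no longer necessary. The block $y=x+z_1$, $y'=x-z_2$ fails it for $\ve d=(1,1)$, yet it splits into two coherent blocks. Can the hard blocks be characterized in general, perhaps through the mixed Graver basis?

A second question concerns $r\geq2$. The query bound of Proposition~\ref{prop:upper} does not depend on $r$ in its exponent, but it says nothing about time. What is the best exponent of $1/\delta$ in the running time, as a function of $r$?

\end{document}
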